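# The Distribution of a BKB - A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian Knowledge Base (BKB) is a finite set of mutually exclusive probabilistic rules, which may be cyclic and incomplete. The basic theorem of Rosen, Shimony and Santos on its semantics states that every function consistent with a normalized BKB is a joint probability distribution.

We give a short, self-contained proof of this theorem in full generality. The proof expands a product with one factor per variable, each factor equal to 1, and groups the resulting terms. The same expansion shows that the probability of an inference equals its weight.

## 1 Introduction

The probabilities specified by a Bayes network [5] are easily seen to add up to 1: one sums out the variables in reverse topological order. Bayesian Knowledge Bases [8] offer no such order. Their rules may form cycles, so the order in which variables are derived can depend on their values. In some contexts there may also be no rule for a variable, or rules for only some of its values.

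Rosen, Shimony and Santos [7] handle these difficulties by giving each inference a *dominated weight*, to be shared among the complete states that it dominates. Their Theorem 1 asserts that, for a normalized BKB, the result is a probability distribution. Their appendix proves this by structural induction, under the additional assumption that every inference of non-zero dominated weight is maximal. For the general case they refer to a separate work (their reference 14). We have not seen that work, so our comparison is with the argument printed in [7].

Here we prove the general case directly. Choose for each variable one of its rules, or none, giving "none" the weight that makes the options sum to 1. The dominated weight of an inference turns out to be the total weight of the choices in which it is the largest inference. The weight of "none" may be negative, but this does not affect the calculation.

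The ingredients have precedents. Expanding a product and grouping terms by their closure is how Ardila and Maneva [2, Theorem 3.1] prove an identity for convex geometries, related to earlier results in [1, 4]. Their feasible sets are closed under union, whereas inferences are not, since several rules compete for one variable. Independent choices followed by deduction underlie the semantics of Sato [9] and Poole [6], and Buchman and Poole [3] allow such choices to have negative weights. Our contribution is the space of choices for which these ideas yield the dominated weights. No result from these papers, or from [7], is assumed.

Section 2 fixes the definitions. Section 3 states the theorem and outlines its proof, and Section 4 compares the two arguments. The complete proof is in the appendix.

## 2 Background

We use the rule notation of [7]. Let $\mathcal X$ be a finite set of variables, each with a finite non-empty domain. An *I-node* is an assignment $X=x$. A *state* is a set of I-nodes with at most one per variable. It is *complete* if it has exactly one per variable, and $C_{\mathcal X}$ denotes the set of complete states.

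**Definition 1** A *rule* $R$ consists of a state $\mathrm{ant}(R)$, an I-node $\mathrm{cons}(R)$, and a weight $w(R)\in[0,1]$. It is a rule *for* the variable of $\mathrm{cons}(R)$. A *BKB* is a finite set of rules that is *mutually exclusive*: distinct rules with the same consequent never have their antecedents contained in a common state.

**Definition 2** An *inference* is a set $I$ of rules, at most one for each variable, that can be listed so that every I-node in the antecedent of a rule is the consequent of an earlier rule. We write $st(I)$ for its set of consequents, $\mathrm{span}(I)$ for their variables, and $w(I)=\prod_{R\in I}w(R)$. The empty set is an inference, of weight 1.

This agrees with the subgraph definition in [7]. The listing is a topological order of the S-nodes of the subgraph, and mutual exclusion prevents the subgraph from having two rules for one variable. Conversely, a listing as above describes an acyclic, well-supported, well-founded and well-defined subgraph whose I-nodes form a state.

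**Definition 3** A rule $R\notin I$ is an *extender* of the inference $I$ if $I\cup\{R\}$ is an inference. Equivalently, $\mathrm{ant}(R)\subseteq st(I)$ and $R$ is a rule for a variable outside $\mathrm{span}(I)$. We write $\mathrm{mcs}(I,X)$ for the set of extenders of $I$ that are rules for $X$.

By mutual exclusion, the members of $\mathrm{mcs}(I,X)$ have distinct consequents, so this is the maximal complementary set of [7]. For a set $B$ of weighted objects, let $W(B)$ be the sum of their weights.

**Definition 4** A BKB is *normalized* if $W(\mathrm{mcs}(I,X))\le 1$ for every inference $I$ and variable $X$, with equality whenever the consequents of $\mathrm{mcs}(I,X)$ include all values of $X$.

## 3 Semantics of BKBs

An inference $I$ is *relevant* to a state $S$ if $st(I)\subseteq S$. The following fact, stated in [7], is proved in the appendix.

**Proposition 1** For every complete state $S$, one of the inferences relevant to $S$ contains all the others. It is denoted $\mathrm{MRI}(S)$.

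**Definition 5** The *dominated composite state* and the *dominated weight* of an inference $I$ are
$$C_D(I)=\{S\in C_{\mathcal X} : \mathrm{MRI}(S)=I\},\qquad
w_D(I)=w(I)\prod_{X\notin \mathrm{span}(I)}\bigl[1-W(\mathrm{mcs}(I,X))\bigr].$$

**Definition 6** A function $f:C_{\mathcal X}\to[0,1]$ is *consistent* with a BKB $K$ if $\sum_{S\in C_D(I)}f(S)=w_D(I)$ for every inference $I$. A consistent function that is constant on each $C_D(I)$ is called the *default distribution* $P_K$.

**Theorem 1** Let $K$ be a normalized BKB over $\mathcal X$. Every function $f$ consistent with $K$ is a probability distribution on $C_{\mathcal X}$. Moreover, $P_K$ exists and is unique, and is therefore such a distribution.

**Proof:** (outline; the appendix has the details)

1. Every selection of at most one rule per variable contains a largest inference.
2. Weight the selections by a product over the variables, with total weight 1. The selections whose largest inference is $I$ have total weight $w_D(I)$.
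3. Hence $\sum_S f(S)=\sum_I w_D(I)=1$. Normalization allows each $w_D(I)$ to be spread evenly over $C_D(I)$, which gives $P_K$. □

The same calculation gives Corollary 1 of [7].

**Corollary 1** If $f$ is consistent with a normalized BKB and $H$ is an inference, then $\sum_{S\supseteq st(H)}f(S)=w(H)$, where $S$ ranges over complete states.

For example, take binary variables $X,Y$ and the rules
$$R_1:\ \xrightarrow{0.5}X=0,\qquad R_2:\ \xrightarrow{0.5}X=1,\qquad R_3:\ X=0\xrightarrow{0.9}Y=0,\qquad R_4:\ X=1\xrightarrow{0.6}Y=0.$$
This BKB is normalized. The inference $\{R_1\}$ is not maximal, yet its dominated weight is $0.5(1-0.9)=0.05$, so the example lies outside the case proved in the appendix of [7]. The option "no rule for $Y$" receives weight $1-0.9-0.6=-0.5$. The selections whose largest inference is $\{R_1\}$ are $\{R_1,R_4\}$ and $\{R_1\}$. Their total weight is $0.5\cdot 0.6+0.5\cdot(-0.5)=0.05$, as required.

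## 4 Discussion

The induction in [7] moves the whole weight of a non-maximal inference onto its extensions for a single variable. It therefore needs a variable whose extenders have total weight 1, which is what the additional assumption supplies. The present proof treats all variables at once and does not distinguish maximal from non-maximal inferences. Its only structural fact is Lemma 1 below, which also supplies the existence of $\mathrm{MRI}(S)$ needed to state the theorem.

The proof also locates the role of normalization. The identity $\sum_I w_D(I)=1$ holds for arbitrary real rule weights. Normalization is used only to make the dominated weights non-negative, and to make them vanish when there is no state to carry them.

The complexity and sampling results of [7] are separate matters, and we have not addressed them.

## Appendix

**Theorem 1** Let $K$ be a normalized BKB over $\mathcal X$. Every function $f$ consistent with $K$ is a probability distribution on $C_{\mathcal X}$. Moreover, $P_K$ exists and is unique, and is therefore such a distribution.

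**Proof:** Call a set of rules a *selection* if it has at most one rule for each variable.

**Lemma 1** Among the inferences contained in a selection $A$, there is one, $M(A)$, that contains all the others. An inference $I$ equals $M(A)$ if and only if $I\subseteq A$ and $A$ contains no extender of $I$.

**Proof:** Let $I\subseteq A$ be an inference with no extender in $A$, and let $J\subseteq A$ be any inference. If $J\not\subseteq I$, let $R$ be the first rule in a listing of $J$ that is not in $I$. Then $\mathrm{ant}(R)\subseteq st(I)$. Also, $I$ has no rule for the variable of $R$, since $R$ is the only such rule in $A$. Thus $R$ extends $I$, a contradiction, and so $J\subseteq I$.

An inference of maximum size in $A$ has no extender in $A$. This gives both the existence of $M(A)$ and the converse. □

For a complete state $S$, let $A_S$ be the set of rules $R$ with $\mathrm{ant}(R)\cup\{\mathrm{cons}(R)\}\subseteq S$. Two rules in $A_S$ for the same variable have the same consequent, and so coincide by mutual exclusion. Hence $A_S$ is a selection. The inferences it contains are exactly those relevant to $S$, so Proposition 1 holds with $\mathrm{MRI}(S)=M(A_S)$.

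Next, let $\Omega_X$ consist of the rules for $X$ and a symbol $\bot_X$, meaning "no rule". Define the real number $w(\bot_X)$ by requiring $W(\Omega_X)=1$. A selection $A$ amounts to a choice of one element $A_X\in\Omega_X$ for each $X$. Put
$$\mu(A)=\prod_{X\in\mathcal X}w(A_X).$$
By the distributive law, for any subsets $B_X\subseteq\Omega_X$,
$$\sum_{A:\ A_X\in B_X\text{ for all }X}\mu(A)=\prod_{X\in\mathcal X}W(B_X).\tag{1}$$
In particular, $\sum_A\mu(A)=1$.

**Lemma 2** For every inference $I$, $\ \sum_{A:\,M(A)=I}\mu(A)=w_D(I)$.

**Proof:** By Lemma 1, $M(A)=I$ exactly when $A_X$ is the rule of $I$ for each $X\in\mathrm{span}(I)$, and $A_X\in\Omega_X\setminus\mathrm{mcs}(I,X)$ for every other $X$. In (1), the variables of the first kind together contribute $w(I)$, and each remaining variable contributes $1-W(\mathrm{mcs}(I,X))$. □

Now let $f$ be consistent with $K$. Its values are non-negative by definition. Grouping states by $\mathrm{MRI}(S)$ and selections by $M(A)$ gives
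$$\sum_{S\in C_{\mathcal X}} f(S)=\sum_I w_D(I)=\sum_A\mu(A)=1 ,$$
so $f$ is a probability distribution.

The only candidate for the default distribution is
$$P_K(S)=\frac{w_D(I)}{|C_D(I)|},\qquad I=\mathrm{MRI}(S).$$
Its values lie in $[0,1]$ by normalization. It is consistent provided that $C_D(I)\neq\emptyset$ whenever $w_D(I)\ne0$.

So suppose $w_D(I)\neq0$. For each $X\notin\mathrm{span}(I)$ we have $W(\mathrm{mcs}(I,X))\ne1$, so by normalization some value of $X$ is not the consequent of any extender of $I$. Complete $st(I)$ to a state $S$ using these values. Then $A_S$ contains $I$ but no extender of $I$, and Lemma 1 gives $S\in C_D(I)$. □

**Proof of Corollary 1:** We have $st(H)\subseteq S$ if and only if $H\subseteq\mathrm{MRI}(S)$, and $H\subseteq A$ if and only if $H\subseteq M(A)$. Therefore, by consistency, Lemma 2 and (1),
$$\sum_{S\supseteq st(H)}f(S)=\sum_{I\supseteq H}w_D(I)=\sum_{A\supseteq H}\mu(A)=w(H).\qquad\square$$

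## References

[1] M. Aivaliotis, G. Gordon, and W. Graveman. When bad things happen to good trees. *Journal of Graph Theory*, 37:79–99, 2001.

[2] F. Ardila and E. Maneva. Pruning processes and a new characterization of convex geometries. *Discrete Mathematics*, 309, 2009. arXiv:0706.3750.

[3] D. Buchman and D. Poole. Negative probabilities in probabilistic logic programs. *International Journal of Approximate Reasoning*, 83:43–59, 2017.

[4] E. Maneva, E. Mossel, and M. J. Wainwright. A new look at survey propagation and its generalizations. *Journal of the ACM*, 54(4), 2007.

[5] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[6] D. Poole. The independent choice logic for modelling multiple agents under uncertainty. *Artificial Intelligence*, 94:7–56, 1997.

[7] T. Rosen, S. E. Shimony, and E. Santos Jr. Reasoning with BKBs - algorithms and complexity. Version of October 31, 2002.

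[8] E. Santos Jr. and E. S. Santos. A framework for building knowledge-bases under uncertainty. *Journal of Experimental and Theoretical Artificial Intelligence*, 11:265–286, 1999.

[9] T. Sato. A statistical learning method for logic programs with distribution semantics. In *Proceedings of the 12th International Conference on Logic Programming*, pages 715–729, 1995.
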